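# Eigenvalues of Covariance Operators of Stationary Processes in Cartesian Product Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators for functional AR(MA) and invertible processes depend on the eigenvalues of the covariance operator of $m$ stacked observations. Their relation to the covariance operator $\mathscr C$ of a single observation has so far been studied in special models. This article gives a relation that needs no model: if the eigenvalues are dealt cyclically into $m$ subsequences, then $\mathscr C$ is the average of $m$ positive operators with these subsequences as spectra. In complex spaces, this condition characterizes the attainable eigenvalues. In real spaces, it does so up to averaging neighboring eigenvalues, which suffices to determine the exact range of each eigenvalue and each partial sum. We also obtain a closed formula under convex eigenvalue decay, and describe the limits as $m\to\infty$ for $L^2$-$m$-approximable processes.

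## 1 Introduction

Many procedures for a functional time series $\boldsymbol X=(X_k)_{k\in\mathbb Z}$ in a Hilbert space $\mathcal H$ work with the stacked variables
$$X^{[m]}_k=(X_k,X_{k-1},\dots,X_{k-m+1})^\top\in\mathcal H^m .$$
Yule-Walker estimators, for instance, invert the covariance operator $\mathscr C_{\boldsymbol X^{[m]}}$ on its leading eigenspaces, see Bosq (2000), Kuenzer (2024) and Kühnert et al. (2024). Their analysis therefore involves its eigenvalues $\lambda_1(m)\ge\lambda_2(m)\ge\cdots$. Prior knowledge usually concerns the eigenvalues $\mu_j=\lambda_j(1)$ of a single observation. This raises the question: *given $(\mu_j)$, which sequences $(\lambda_j(m))$ can occur?*

Kühnert (2024, Section 4.1) records the identity $\sum_j\lambda_j(m)=m\sum_j\mu_j$, remarks that a relationship between the eigenvalues requires structural assumptions, and treats three examples. For scalar processes the trace identity is indeed the only constraint, by the inverse eigenvalue theorem for Toeplitz matrices of Landau (1994). In higher dimensions, Li and Poon (2003) connect the spectra of a Hermitian matrix and of its diagonal blocks with Horn's problem, which was solved by Klyachko (1998) and Knutson and Tao (1999). The off-diagonal blocks are unrestricted there, whereas stationarity forces a block Toeplitz form. Closest to our work are Fomin et al. (2005), who describe the sums of $m$ Hermitian matrices with a given combined list of eigenvalues. In our language, this settles the case of block circulant matrices.

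This article shows that the constraints for block circulants hold for every stationary process, in finite or infinite dimension. This answers the question completely in complex spaces. In real spaces, every sequence satisfying the constraints is attained after neighboring terms are averaged, and the averaging can be arranged to preserve any chosen partial sum. In both cases we obtain the exact range of $\lambda_j(m)$. If $(\mu_j)$ is convex, with piecewise linear interpolation $\mu(\cdot)$, this range is
$$\mu_j\;\le\;\lambda_j(m)\;\le\;\min_{1\le r\le j}\frac mr\sum_{i=1}^r\mu\Big(i+\frac{j-r}m\Big).$$

Section 2 collects notation and the facts on Horn's problem that we use. Section 3 contains the main results, Section 4 their consequences, and Section 5 a summary and an open problem. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation and basic definitions

Let $\mathcal H$ be a separable Hilbert space, real or complex, and let $[n]=\{1,\dots,n\}$. For a positive nuclear operator $A$, the sequence $\lambda(A)$ lists the nonzero eigenvalues in nonincreasing order, followed by zeros if there are finitely many. With $\|\cdot\|_{\mathcal N}$ the nuclear norm, the Lidskii-Mirsky inequality states that
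$$\|\lambda(A)-\lambda(B)\|_{\ell^1}\le\|A-B\|_{\mathcal N}.\tag{1}$$

All random variables are centered. We write $\nu_p(U)=(\mathbb E\|U\|^p)^{1/p}$. The cross-covariance operator of $U$ and $V$ is $\mathscr C_{U,V}=\mathbb E\,U\otimes V$, and it satisfies $\|\mathscr C_{U,V}\|_{\mathcal N}\le\nu_2(U)\nu_2(V)$. For weakly stationary $\boldsymbol X$, put $\mathscr C^h_{\boldsymbol X}=\mathscr C_{X_0,X_h}$ and $\mathscr C_{\boldsymbol X}=\mathscr C^0_{\boldsymbol X}$.

Following Hörmann and Kokoszka (2010), $\boldsymbol X$ is *$L^p$-$m$-approximable* if $X_k=f(\varepsilon_k,\varepsilon_{k-1},\dots)$ for an i.i.d. sequence $(\varepsilon_k)$, $\nu_p(X_0)<\infty$, and
$$\delta_p:=\sum_{k\ge1}\nu_p\big(X_k-X_k^{(k)}\big)<\infty .$$
Here $X^{(k)}_k$ arises from $X_k$ by replacing $\varepsilon_0,\varepsilon_{-1},\dots$ with independent copies.

Throughout, we fix a positive nuclear operator $\mathscr C\neq0$ on $\mathcal H$ and put $\mu=\lambda(\mathscr C)$. The object of interest is
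$$\mathcal E_m:=\big\{\lambda(\mathscr C_{\boldsymbol X^{[m]}}):\ \boldsymbol X\text{ is weakly stationary and }\mathscr C_{\boldsymbol X}=\mathscr C\big\}.$$
For a nonincreasing sequence $\lambda$ of nonnegative numbers, define
$$\lambda^{(s)}:=(\lambda_s,\lambda_{s+m},\lambda_{s+2m},\dots),\qquad s\in[m].$$
We call $\lambda$ *admissible*, and write $\lambda\in\mathcal A_m$, if there are positive operators $F_1,\dots,F_m$ on $\mathcal H$ with
$$\mathscr C=\frac1m\sum_{s=1}^mF_s\qquad\text{and}\qquad\lambda(F_s)=\lambda^{(s)},\quad s\in[m].\tag{2}$$

### 2.2 Comments on Horn's problem

A set $I=\{i_1<\dots<i_r\}\subset\mathbb N$ defines the partition $\pi(I)=(i_r-r,\dots,i_1-1)$. Let $S_\kappa$ be the Schur function of a partition $\kappa$, and $|\kappa|$ the sum of its parts. For Schur functions and Schubert calculus we refer to Fulton (1997).

A *Horn tuple* $(I_1,\dots,I_m;K)$ consists of subsets of $\mathbb N$ of a common size $r\ge1$ such that $S_{\pi(K)}$ occurs in the product $S_{\pi(I_1)}\cdots S_{\pi(I_m)}$. In that case $\sum_s|\pi(I_s)|=|\pi(K)|$ and $\max I_s\le\max K$. We use two known results.

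**(H1)** (Fulton, 2000, Corollary to Theorem 3.) Let $\alpha^1,\dots,\alpha^m,\gamma\in\mathbb R^d$ be nonincreasing. There are Hermitian matrices $A_1,\dots,A_m,B$ with these spectra and $B\le\sum_sA_s$ if and only if
$$\sum_{k\in K}\gamma_k\le\sum_{s=1}^m\sum_{i\in I_s}\alpha^s_i$$
for all Horn tuples with $K\subset[d]$. The matrices can be chosen real symmetric. If the traces agree, then necessarily $B=\sum_sA_s$.

**(H2)** If $G$ and $G'$ are Hermitian matrices with the same spectrum $\gamma$, then $G+G'$ has the same spectrum as $H+\overline H$ for some Hermitian $H$ with spectrum $\gamma$.

Statement (H2) is Theorem 3.1(i) of O'Shea and Sjamaar (2000), applied to the manifold of such pairs with moment map $G+G'$, involution $(G,G')\mapsto(\overline{G'},\overline G)$, and complex conjugation on $U(d)$. See Paradan (2025) for applications of this type.

By (H1), admissibility is a system of linear inequalities.

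**Proposition 2.1.** *A nonincreasing, nonnegative sequence $\lambda$ is admissible if and only if $\sum_j\lambda_j=m\sum_j\mu_j$ and, for every Horn tuple,*
$$m\sum_{k\in K}\mu_k\le\sum_{s=1}^m\sum_{i\in I_s}\lambda_{s+m(i-1)}.\tag{3}$$
*In particular, $\mathcal A_m$ is convex, depends only on $\mu$, and is the same over $\mathbb R$ and $\mathbb C$.*

## 3 Main results

### 3.1 A necessary condition

The first result uses stationarity only through the equality of the diagonal blocks.

**Theorem 3.1.** *Let $T$ be a positive operator on $\mathcal H^m$ whose $m$ diagonal blocks all equal $\mathscr C$. Then $\lambda(T)$ is admissible. In particular, $\mathcal E_m\subset\mathcal A_m$.*

**Example 3.1.** Let $\mathcal H=\mathbb R^2$ and $g_s=\lambda_s-\lambda_{s+m}$. The traceless part of $F_s$ in (2) is an arbitrary vector of length proportional to $g_s$ in a Euclidean plane. By the polygon inequalities, $(\lambda_1,\dots,\lambda_{2m})$ is admissible exactly when the trace identity holds and
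$$2\max_sg_s-\sum_{s=1}^mg_s\;\le\; m(\mu_1-\mu_2)\;\le\;\sum_{s=1}^mg_s .$$

### 3.2 Sufficiency

A *pairing* $\mathcal P$ is a partition of $[m]$ into intervals of length one or two, at most two of which have length one. We extend it with period $m$ to a partition of $\mathbb N$. The sequence $\lambda^{\mathcal P}$ is obtained by replacing each $\lambda_j$ with the mean of $\lambda$ over the cell containing $j$. Thus each term moves at most halfway towards one of its neighbors.

**Theorem 3.2.**

*(a) If $\mathcal H$ is complex, then $\mathcal E_m=\mathcal A_m$.*

*(b) If $\mathcal H$ is real, then $\lambda^{\mathcal P}\in\mathcal E_m$ for every $\lambda\in\mathcal A_m$ and every pairing $\mathcal P$.*

*In both cases the processes can be chosen Gaussian.*

The freedom in the choice of $\mathcal P$ makes the real result exact for the usual quantities of principal component analysis.

**Corollary 3.1.** *Let $\mathcal H$ be real and $j\in\mathbb N$.*

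*(a) The eigenvalue $\lambda_j$ has the same range over $\mathcal E_m$ as over $\mathcal A_m$, and so does $\lambda_1+\dots+\lambda_j$.*

*(b) The gap $\lambda_j-\lambda_{j+1}$ has the same supremum over both sets.*

*(c) For even $m$, the whole sequence $(\lambda_{2i-1}+\lambda_{2i})_{i\in\mathbb N}$ has the same range over both sets. Moreover, $\mathcal E_2=\mathcal A_2$.*

The processes constructed for Theorem 3.2 are periodic. However, assuming weak dependence does not improve any of the bounds.

**Proposition 3.1.** *The sequences attained by Gaussian processes that are finite moving sums of i.i.d. vectors, and hence $L^p$-$m$-approximable for every $p$, are $\ell^1$-dense in $\mathcal E_m$.*

**Remark 3.1.**

(a) For block circulant matrices, Theorem 3.1 is Proposition 2.9 of Fomin et al. (2005), where the cyclic dealing of eigenvalues appears. For $m=2$ and finite dimension it follows from their Lemma 1.18, see also Chenciner and Leclerc (2014). We adopt their idea of interleaving index sets. To our knowledge, the result for general $T$ and $m$ is new, as are its consequences for stationary processes.

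(b) Over $\mathbb C$, the proofs show that every positive block operator with equal diagonal blocks has the same eigenvalue sequence as a block circulant with these diagonal blocks. Hence the eigenvalues cannot distinguish stationarity from a merely constant marginal covariance.

(c) We do not prove that $\mathcal E_m=\mathcal A_m$ for real $\mathcal H$ and $m\ge3$. For $\mathcal H=\mathbb R$, this equality is the theorem of Landau (1994).

## 4 Consequences of the results

### 4.1 Consequences for single eigenvalues

For $j\in\mathbb N$, define
$$u_j(m):=\min\frac1r\sum_{s=1}^m\sum_{i\in I_s}\mu_i,$$
where the minimum runs over all Horn tuples with $K\subset[j]$, and $r$ is the size of $K$. Let $\mu(\cdot)$ be the piecewise linear function on $[1,\infty)$ with $\mu(i)=\mu_i$.

**Theorem 4.1.** *Let $\mathcal H$ be real or complex. The values of $\lambda_j(m)$ over all weakly stationary processes with $\mathscr C_{\boldsymbol X}=\mathscr C$ form the interval $[\mu_j,u_j(m)]$. Moreover,*
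$$u_j(m)\le\min_{1\le r\le j}\frac mr\sum_{i=1}^r\mu\Big(i+\frac{j-r}m\Big),\tag{4}$$
*with equality if $(\mu_1,\dots,\mu_j)$ is convex.*

By Proposition 3.1, the endpoints are also the infimum and supremum over $L^p$-$m$-approximable processes. Formula (4) resembles the worst-case quantile of a sum of identically distributed risks in Wang et al. (2013).

**Example 4.1.** Let $\mu_j=j^{-2}$, as for a multiple of the Brownian bridge, and fix $m\ge2$. With $a=(j-r)/m$, telescoping gives
$$\frac1{(a+1)(a+r+1)}\le\frac1r\sum_{i=1}^r(i+a)^{-2}\le\frac1{a(a+r)} .$$
Since $\mu(t)\ge t^{-2}$ and $a+r=j-(m-1)a$, the left inequality yields $u_j(m)\ge4m(m-1)/(j+m)^2$. The right inequality with $a\sim j/(2m-2)$, together with $\mu(t)\sim t^{-2}$, gives a matching bound. Hence
$$u_j(m)\sim4m(m-1)\,j^{-2},\qquad j\to\infty .$$
An i.i.d. process has $\lambda_j(m)\sim m^2j^{-2}$. Serial dependence can therefore raise a high-order eigenvalue by the factor $4(1-1/m)$, and asymptotically by no more. Weyl's inequality only bounds this factor by $m$.

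### 4.2 Consequences for growing Cartesian powers

As $m\to\infty$, only the inequalities (3) with $I_1=\dots=I_m=K=[k]$ remain relevant. To state this, put $\ell_m(x)=\lambda_{\lceil mx\rceil}(m)$ for $x>0$. Let $\mathcal M$ be the set of nonincreasing functions $\ell\ge0$ on $(0,\infty)$ with
$$\int_0^k\ell\ge\sum_{j\le k}\mu_j\quad(k\in\mathbb N),\qquad\int_0^\infty\ell=\sum_j\mu_j .$$

**Theorem 4.2.** *Let $\mathcal H$ be real or complex.*

*(a) For every $L^2$-$m$-approximable $\boldsymbol X$ with $\mathscr C_{\boldsymbol X}=\mathscr C$, there is an $\ell\in\mathcal M$ such that*
$$\|\ell_m-\ell\|_{L^1}\le\frac{28\,\nu_2(X_0)\,\delta_2}m,\qquad m\in\mathbb N .$$

*(b) The limits in (a) form an $L^1$-dense subset of $\mathcal M$.*

**Remark 4.1.** Part (a) is a quantitative limit theorem of Szegő type, cf. Grenander and Szegő (1958). Its dyadic estimate is modeled on the criterion for nuclear Hankel operators in Peller (2003). The inequalities defining $\mathcal M$ correspond to the fact that dynamic principal components explain at least as much variance as static ones (Hörmann et al., 2015).

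## 5 Concluding remarks

Condition (2) links the eigenvalues of the stacked covariance operator to the marginal covariance operator for every weakly stationary process. It is a complete description in complex spaces. In real spaces it gives the exact ranges of single eigenvalues and of explained variances, and the best upper bounds for spectral gaps. None of these bounds improves under $L^p$-$m$-approximability.

It remains open whether the averaging in Theorem 3.2(b) can be removed. A positive answer would extend Landau's theorem to real block Toeplitz matrices with a prescribed diagonal block.

## References

Berenstein, A. and R. Sjamaar (2000). Coadjoint orbits, moment polytopes, and the Hilbert-Mumford criterion. *J. Amer. Math. Soc.* 13, 433–466.

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Chenciner, A. and B. Leclerc (2014). Between two moments. arXiv:1401.0664.

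Fomin, S., W. Fulton, C.-K. Li, and Y.-T. Poon (2005). Eigenvalues, singular values, and Littlewood-Richardson coefficients. *Amer. J. Math.* 127, 101–127.

Fulton, W. (1997). *Young Tableaux*. Cambridge University Press.

Fulton, W. (2000). Eigenvalues of majorized Hermitian matrices and Littlewood-Richardson coefficients. *Linear Algebra Appl.* 319, 23–36.

Grenander, U. and G. Szegő (1958). *Toeplitz Forms and Their Applications*. University of California Press.

Hörmann, S., Ł. Kidziński, and M. Hallin (2015). Dynamic functional principal components. *J. R. Stat. Soc. B* 77, 319–348.

Hörmann, S. and P. Kokoszka (2010). Weakly dependent functional data. *Ann. Statist.* 38, 1845–1884.

Klyachko, A. (1998). Stable bundles, representation theory and Hermitian operators. *Selecta Math.* 4, 419–445.

Knutson, A. and T. Tao (1999). The honeycomb model of $GL_n(\mathbb C)$ tensor products I. *J. Amer. Math. Soc.* 12, 1055–1090.

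Kuenzer, T. (2024). Estimation of functional ARMA models. *Bernoulli* 30, 117–142.

Kühnert, S. (2024). Estimating lagged (cross-)covariance operators of $L^p$-$m$-approximable processes in Cartesian product Hilbert spaces. arXiv preprint.

Kühnert, S., G. Rice, and A. Aue (2024). Estimating invertible processes in Hilbert spaces, with applications to functional ARMA processes. arXiv:2407.12221.

Landau, H. J. (1994). The inverse eigenvalue problem for real symmetric Toeplitz matrices. *J. Amer. Math. Soc.* 7, 749–767.

Li, C.-K. and Y.-T. Poon (2003). Principal submatrices of a Hermitian matrix. *Linear Multilinear Algebra* 51, 199–208.

Littlewood, D. E. (1951). Modular representations of symmetric groups. *Proc. Roy. Soc. London A* 209, 333–353.

O'Shea, L. and R. Sjamaar (2000). Moment maps and Riemannian symmetric pairs. *Math. Ann.* 317, 415–457.

Paradan, P.-E. (2025). Kirwan polytopes in the real setting. arXiv:2512.19158.

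Peller, V. (2003). *Hankel Operators and Their Applications*. Springer.

Wang, R., L. Peng, and J. Yang (2013). Bounds for the sum of dependent risks and worst Value-at-Risk with monotone marginal densities. *Finance Stoch.* 17, 395–417.

## A Proofs

Let $c_1,c_2,\dots$ be orthonormal eigenvectors of $\mathscr C$ for its nonzero eigenvalues $\mu_1,\mu_2,\dots$. Let $P_d$ be the projection onto the span of those with index at most $d$, and put $\rho_d=\sum_{j>d}\mu_j$.

We use repeatedly that compressing a positive operator does not increase any of its eigenvalues. We also need a compactness criterion. For $F\ge0$ and an orthogonal projection $P$, the Cauchy-Schwarz inequality gives
$$\|F-PFP\|_{\mathcal N}\le2\big(\operatorname{tr}F\cdot\operatorname{tr}(\mathbb I-P)F\big)^{1/2}.\tag{5}$$
Hence a family of positive operators with bounded traces is relatively compact in nuclear norm if $\operatorname{tr}(\mathbb I-P)F$ can be made uniformly small with $P$ of finite rank.

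**Proof of Proposition 2.1.** Assume (2). The trace identity is clear. Given a Horn tuple, let $d=\max K$. We may assume $\dim\mathcal H\ge d$, since adding a summand on which all operators vanish changes no eigenvalue sequence. Compress (2) to the span of orthonormal eigenvectors for $\mu_1,\dots,\mu_d$. Then (H1) gives (3).

Conversely, let $d\le\operatorname{rank}\mathscr C$. By (H1), there are positive operators $F_{s,d}$ on $P_d\mathcal H$, with the first $d$ terms of $\lambda^{(s)}$ as eigenvalues, such that
$$D_d:=\sum_sF_{s,d}-m\mathscr CP_d\ge0,\qquad\operatorname{tr}D_d=\sum_{j\le md}\lambda_j-m\sum_{j\le d}\mu_j\le m\rho_d .$$
If $\mathscr C$ has finite rank $d$, then $D_d=0$ and $\lambda_j=0$ for $j>md$, which proves (2).

Otherwise, $\operatorname{tr}(\mathbb I-P_n)F_{s,d}$ vanishes for $d\le n$ and is at most $m\rho_n+m\rho_d\le2m\rho_n$ for $d>n$. By (5), all $F_{s,d}$ converge in nuclear norm along a subsequence. By (1), the limits satisfy (2). ∎

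The next lemma follows from a classical formula of Littlewood (1951). We include the argument.

**Lemma A.1.** *For a Horn tuple $(I_1,\dots,I_m;K)$, let*
$$L=\{s+m(i-1):s\in[m],\ i\in I_s\},\qquad\kappa=\pi(K),\qquad\eta=\pi(L).$$
*Then $S_\eta$ occurs in $(S_\kappa)^m$.*

**Proof.** Let $x=(x_1,\dots,x_r)$ and $x^m=(x_1^m,\dots,x_r^m)$. Recall that $S_{\pi(I)}(x)=\Delta_I(x)/\Delta_{[r]}(x)$, where $\Delta_I(x)=\det(x_a^{i-1})_{a\in[r],\,i\in I}$.

Let $\omega$ be a primitive $m$th root of unity, and let $z$ consist of the $mr$ variables $\omega^tx_a$, with $0\le t<m$ and $a\in[r]$. The matrix defining $\Delta_L(z)$ has the entry
$$\omega^{t(s-1)}\,x_a^{s-1}\,(x_a^m)^{i-1}$$
in row $(t,a)$ and column $(s,i)$. It is thus the product of the invertible matrix $(\omega^{t(s-1)})_{t,s}\otimes\mathbb I_r$ and a block diagonal matrix. Consequently, $\Delta_L(z)=\pm g(x)\prod_s\Delta_{I_s}(x^m)$, where $g\ne0$ does not depend on the sets $I_s$. Dividing by the same identity for $I_1=\dots=I_m=[r]$ gives
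$$S_\eta(z)=\pm\prod_{s=1}^mS_{\pi(I_s)}(x^m).\tag{6}$$

For $y=(y_1,\dots,y_{mr})$, two applications of Cauchy's identity give
$$\sum_\alpha S_\alpha(z)S_\alpha(y)=\prod_{a,b}(1-x_a^my_b^m)^{-1}=\sum_\beta S_\beta(x^m)S_\beta(y^m).$$
Comparing coefficients of $S_\eta(y)$ shows that $S_\eta(z)=\sum_\beta b_\beta S_\beta(x^m)$, where $b_\beta$ is the coefficient of $S_\eta(y)$ in $S_\beta(y^m)$. By (6) and the definition of a Horn tuple, $b_\kappa\neq0$.

Let $V$ be the irreducible representation of $GL_{mr}(\mathbb C)$ with character $S_\kappa$, and let $Q$ permute the factors of $V^{\otimes m}$ cyclically. For a group element $h$ with eigenvalues $y$,
$$\operatorname{tr}(Q\,h^{\otimes m})=\operatorname{tr}_V(h^m)=S_\kappa(y^m).$$
Since $Q$ commutes with the group, Schur's lemma shows that the left side is a linear combination of the irreducible characters occurring in $V^{\otimes m}$. As $b_\kappa\ne0$, the character $S_\eta$ is one of them. ∎

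**Proof of Theorem 3.1.** The trace identity is clear, so by Proposition 2.1 it suffices to verify (3). We pull back Schubert classes, as in Berenstein and Sjamaar (2000).

Fix a Horn tuple with $K=\{k_1<\dots<k_r\}$. Put $d=k_r$, $n=md$ and $q=mr$, and let $L=\{l_1<\dots<l_q\}\subset[n]$, $\kappa$ and $\eta$ be as in Lemma A.1. Complexify, and compress each factor of $\mathcal H^m$ as in the proof of Proposition 2.1. We may then assume that $T$ acts on $(\mathbb C^d)^m=\mathbb C^n$ and has diagonal blocks $C=\operatorname{diag}(\mu_1,\dots,\mu_d)$.

Let $E_k\subset\mathbb C^d$ be spanned by the first $k$ coordinate vectors. Let $G_l\subset\mathbb C^n$ be spanned by the vectors with indices $l,\dots,n$ in an ordered orthonormal eigenbasis of $T$. Consider the Schubert varieties
$$\Omega=\{V\in\mathrm{Gr}(r,d):\dim(V\cap E_{k_a})\ge a\text{ for }a\in[r]\},$$
$$\Omega'=\{W\in\mathrm{Gr}(q,n):\dim(W\cap G_{l_b})\ge q+1-b\text{ for }b\in[q]\}.$$
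Each $V\in\Omega$ has an orthonormal basis with $v_a\in E_{k_a}$, and each $W\in\Omega'$ has one with $w_b\in G_{l_b}$. Writing $\Pi_V,\Pi_W$ for the orthogonal projections, we get
$$\operatorname{tr}(C\,\Pi_V)\ge\sum_{k\in K}\mu_k,\qquad\operatorname{tr}(T\,\Pi_W)\le\sum_{l\in L}\lambda_l(T).\tag{7}$$

On a Grassmannian, let $\sigma_\alpha$ denote $S_\alpha$ evaluated at the Chern roots of the dual tautological bundle. Then $\Omega'$ has cohomology class $\sigma_\eta$. Further, $\int_\Omega\sigma_\alpha$ equals one for $\alpha=\kappa$ and zero otherwise. Under the map
$$\phi:\mathrm{Gr}(r,d)^m\to\mathrm{Gr}(q,n),\qquad\phi(V_1,\dots,V_m)=V_1\oplus\dots\oplus V_m,$$
the tautological bundle pulls back to the direct sum of the tautological bundles. Therefore
$$\phi^*\sigma_\eta=\sum_{\alpha_1,\dots,\alpha_m}c^{\eta}_{\alpha_1\dots\alpha_m}\,\sigma_{\alpha_1}\times\dots\times\sigma_{\alpha_m},$$
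where $c^\eta_{\alpha_1\dots\alpha_m}$ is the coefficient of $S_\eta$ in $S_{\alpha_1}\cdots S_{\alpha_m}$. By Lemma A.1,
$$\int_{\Omega^m}\phi^*\sigma_\eta=c^\eta_{\kappa\dots\kappa}>0,$$
so $\phi(\Omega^m)$ meets $\Omega'$. For $W=V_1\oplus\dots\oplus V_m$ in the intersection, (7) yields
$$m\sum_{k\in K}\mu_k\le\sum_{s=1}^m\operatorname{tr}(C\,\Pi_{V_s})=\operatorname{tr}(T\,\Pi_W)\le\sum_{l\in L}\lambda_l(T).$$
This is (3). ∎

**Lemma A.2.** *Let $A,B$ be positive nuclear operators on a real Hilbert space. There is a positive operator $H$ on the complexification with*
$$H+\overline H=A+B\qquad\text{and}\qquad\lambda(H)=\tfrac12\big(\lambda(A)+\lambda(B)\big).$$

**Proof.** Put $D=A+B$, and first let the dimension be finite. The linear conditions of (H1) hold for $(\lambda(A),\lambda(B);\lambda(D))$ and for $(\lambda(B),\lambda(A);\lambda(D))$, with equality of traces. They therefore hold for the average $(\gamma,\gamma;\lambda(D))$, where $\gamma=(\lambda(A)+\lambda(B))/2$. By (H1) and (H2), there is an $H$ with spectrum $\gamma$ such that the real symmetric matrix $H+\overline H$ has spectrum $\lambda(D)$. Conjugating $H$ by a real orthogonal matrix gives $H+\overline H=D$.

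In general, let $Q_d$ project onto the span of the first $d$ eigenvectors of $D$ with nonzero eigenvalues. The first step, applied to $Q_dAQ_d$ and $Q_dBQ_d$, gives operators $H_d$ with $H_d+\overline{H_d}=DQ_d$ and $0\le H_d\le D$. By (5), a subsequence converges in nuclear norm. Since $A$ and $B$ vanish on $\ker D$, their compressions converge to them in nuclear norm. The claim follows from (1). ∎

**Proof of Theorem 3.2.** Let $\lambda\in\mathcal A_m$, with $F_1,\dots,F_m$ as in (2). In each case we define a set $Z$ of $m$ complex numbers and uncorrelated, jointly Gaussian variables $\xi_\zeta$, $\zeta\in Z$, with covariance operators $G_\zeta$.

(a) Let $Z$ be the set of $m$th roots of unity, and let the $G_\zeta$ be $F_1,\dots,F_m$ in any order. Take the $\xi_\zeta$ independent and circularly symmetric.

(b) Let $Z$ be the set of solutions of $\zeta^m=-1$ if $\mathcal P$ has no cell of length one, and of $\zeta^m=1$ otherwise. The number of such cells in $[m]$ has the parity of $m$, so it equals the number of real elements of $Z$.

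Assign to each cell $\{s\}$ a real $\zeta$ and a real Gaussian $\xi_\zeta$ with $G_\zeta=F_s$. Assign to each cell $\{s,s+1\}$ a pair $\zeta\neq\bar\zeta$, and let $H$ be given by Lemma A.2 for $F_s$ and $F_{s+1}$. Take $\xi_\zeta$ circularly symmetric in the complexification with $G_\zeta=H$, and put $\xi_{\bar\zeta}=\overline{\xi_\zeta}$. These two variables are uncorrelated, and $G_{\bar\zeta}=\overline H$. Variables of different cells are taken independent.

In both cases $\sum_\zeta G_\zeta=m\mathscr C$. Hence
$$X_k=\frac1{\sqrt m}\sum_{\zeta\in Z}\zeta^k\xi_\zeta,\qquad k\in\mathbb Z,$$
is an $\mathcal H$-valued, weakly stationary process with covariance operator $\mathscr C$. The vector $X_0^{[m]}$ is the image of $(\xi_\zeta)_{\zeta\in Z}$ under the unitary matrix $(m^{-1/2}\zeta^{-i})_{0\le i<m,\,\zeta\in Z}$. So the eigenvalues of $\mathscr C_{\boldsymbol X^{[m]}}$ are those of $\bigoplus_\zeta G_\zeta$. They form $\lambda$ in case (a) and $\lambda^{\mathcal P}$ in case (b). The reverse inclusion in (a) is Theorem 3.1. ∎

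**Proof of Corollary 3.1.** By Theorem 3.1, $\mathcal E_m\subset\mathcal A_m$. Now let $\lambda\in\mathcal A_m$, and let $s\in[m]$ be congruent to $j$ modulo $m$. Split each of $\{1,\dots,s\}$ and $\{s+1,\dots,m\}$ into consecutive pairs and at most one singleton. For this pairing, $j$ ends a cell, so
$$\sum_{i\le j}\lambda_i^{\mathcal P}=\sum_{i\le j}\lambda_i,\qquad\lambda^{\mathcal P}_j\ge\lambda_j,\qquad\lambda^{\mathcal P}_{j+1}\le\lambda_{j+1}.$$
With Theorem 3.2(b), this proves (b) and the claim on partial sums. Similarly, a pairing in which $j$ begins a cell gives $\lambda^{\mathcal P}_j\le\lambda_j$.

Let $\boldsymbol X'$ and $\boldsymbol X''$ be independent processes realizing these two pairings. For $t\in[0,1]$, the process $\sqrt t\,\boldsymbol X'+\sqrt{1-t}\,\boldsymbol X''$ is weakly stationary with covariance operator $\mathscr C$. Its $j$th stacked eigenvalue is continuous in $t$ by (1), and therefore takes the value $\lambda_j$. This completes (a).

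For (c), use the pairing $\{1,2\},\{3,4\},\dots$, and for $m=2$ the pairing $\{1\},\{2\}$. ∎

**Proof of Proposition 3.1.** Let $\boldsymbol X$ be weakly stationary with $\mathscr C_{\boldsymbol X}=\mathscr C$. Let $(\xi_{k,0},\dots,\xi_{k,q-1})$, $k\in\mathbb Z$, be i.i.d. Gaussian vectors with the covariance operator of $(X_0,\dots,X_{q-1})$. Then $Y_k=q^{-1/2}\sum_{i=0}^{q-1}\xi_{k-i,i}$ satisfies
$$\mathscr C^h_{\boldsymbol Y}=\max\{0,1-|h|/q\}\,\mathscr C^h_{\boldsymbol X}.$$
Thus $\mathscr C_{\boldsymbol Y}=\mathscr C$, and $\mathscr C_{\boldsymbol Y^{[m]}}\to\mathscr C_{\boldsymbol X^{[m]}}$ in nuclear norm as $q\to\infty$. Now apply (1). ∎

**Proof of Theorem 4.1.** The range is an interval, by the interpolation of processes used for Corollary 3.1.

*Lower endpoint.* Since $\mathscr C$ is a compression of $\mathscr C_{\boldsymbol X^{[m]}}$, we have $\lambda_j(m)\ge\mu_j$. Let $(\xi_k)$ be i.i.d. Gaussian with covariance operator $\mathscr C$, and put $X_k=P_{j-1}\xi_0+(\mathbb I-P_{j-1})\xi_k$. The stacked eigenvalues are $m\mu_1,\dots,m\mu_{j-1}$, followed by $\mu_j,\mu_{j+1},\dots$, each repeated $m$ times. Hence $\lambda_j(m)=\mu_j$.

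*Upper endpoint.* Write $T=\mathscr C_{\boldsymbol X^{[m]}}$ and $T^{1/2}=(R_1\cdots R_m)$ with $R_s:\mathcal H\to\mathcal H^m$. Then $R_s^*R_s=\mathscr C$ and $T=\sum_sR_sR_s^*$. If $\lambda_j(m)>0$, compress this sum to the span of the first $j$ eigenvectors of $T$. This gives $j\times j$ matrices $A_s$ with $\lambda_i(A_s)\le\mu_i$ and $\sum_sA_s\ge\lambda_j(m)\mathbb I$. By (H1), $\lambda_j(m)\le u_j(m)$.

Conversely, (H1) provides real symmetric $j\times j$ matrices $A_s$ with spectrum $(\mu_1,\dots,\mu_j)$ and $\sum_sA_s\ge u_j(m)\mathbb I$. Extend each to $\ell^2$ by the direct summand $\operatorname{diag}(\mu_{j+1},\mu_{j+2},\dots)$. Then $\lambda(A_s)=\mu$, so $A_s=R_sR_s^*$ for some $R_s:\mathcal H\to\ell^2$ with $R_s^*R_s=\mathscr C$. The positive operator $T=(R_s^*R_t)_{s,t}$ has diagonal blocks $\mathscr C$, and
$$\lambda_j(T)=\lambda_j\Big(\sum_sA_s\Big)\ge u_j(m).$$
By Theorem 3.1, $\lambda(T)$ is admissible. By Theorem 3.2(a) or Corollary 3.1(a), a weakly stationary process attains the value $\lambda_j(T)$.

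*Formula (4).* Put $\Phi_r(a)=\sum_{i=1}^r\mu(i+a)$ for $0\le a\le j-r$. Choose integers $a_1,\dots,a_m\ge0$ with sum $j-r$ that differ by at most one. The sets $I_s=a_s+[r]$ and $K=j-r+[r]$ form a Horn tuple, because $S_{(a,\dots,a)}(x_1,\dots,x_r)=(x_1\cdots x_r)^a$. As $\Phi_r$ is affine between consecutive integers,
$$r\,u_j(m)\le\sum_s\Phi_r(a_s)=m\,\Phi_r\Big(\frac{j-r}m\Big).$$
This is (4).

Now let $\mu(\cdot)$ be convex on $[1,j]$. For any Horn tuple with $K\subset[j]$, put $a_s=|\pi(I_s)|/r$. Then $\sum_sa_s=|\pi(K)|/r\le j-r$. The elements of $I_s$ have the same sum as $(1+a_s,\dots,r+a_s)$ and gaps of at least one, so they majorize this vector. Karamata's inequality, and then the convexity and monotonicity of $\Phi_r$, give
$$\sum_s\sum_{i\in I_s}\mu_i\ge\sum_s\Phi_r(a_s)\ge m\,\Phi_r\Big(\frac{j-r}m\Big).$$
Hence equality holds in (4). ∎

**Proof of Theorem 4.2.** (a) Let $\mathcal F_k=\sigma(\varepsilon_i:i\le k)$ and $\theta(k)=\nu_2(\mathbb E[X_k\,|\,\mathcal F_0])$. The sequence $\theta$ is nonincreasing. Since $X_k^{(k)}$ is centered and independent of $\mathcal F_0$, we have $\sum_{k\ge1}\theta(k)\le\delta_2$.

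Let $\Gamma$ be the cross-covariance operator of $(X_i)_{1\le i\le n}$ and $(X_{1-j})_{1\le j\le n'}$, for arbitrary $n,n'$. Split it into the blocks $2^a\le i<2^{a+1}$, $2^b\le j<2^{b+1}$, with $a,b\ge0$. Within such a block, $X_i$ may be replaced by $\mathbb E[X_i\,|\,\mathcal F_{1-2^b}]$, whose $\nu_2$-norm is at most $\theta(2^{\max\{a,b\}})$. Therefore
$$\|\Gamma\|_{\mathcal N}\le\nu_2(X_0)\sum_{a,b\ge0}2^{(a+b)/2}\,\theta\big(2^{\max\{a,b\}}\big)\le7\nu_2(X_0)\sum_{c\ge0}2^c\theta(2^c)\le14\,\nu_2(X_0)\,\delta_2=:B .$$

The operator $\mathscr C_{\boldsymbol X^{[mq]}}$ differs from the direct sum of $q$ copies of $\mathscr C_{\boldsymbol X^{[m]}}$ by $q-1$ operators of the form $\Gamma$ and their adjoints. So (1) gives
$$\|\ell_{mq}-\ell_m\|_{L^1}\le\frac{2(q-1)B}{mq}\le\frac{2B}m .\tag{8}$$
It follows that $\|\ell_m-\ell_q\|_{L^1}\le2B/m+2B/q$, so $\ell_m$ converges to some $\ell$. Letting $q\to\infty$ in (8) gives the stated bound. By the trace identity and (3) with $I_s=K=[k]$, every $\ell_m$ lies in the closed set $\mathcal M$. Hence $\ell\in\mathcal M$.

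(b) Let $\ell\in\mathcal M$ and $d\le\operatorname{rank}\mathscr C$. Choose $x_0\le d$ such that $\ell'=\ell\,\mathbf 1_{(0,x_0]}$ has integral $\mu_1+\dots+\mu_d$. Then $\|\ell-\ell'\|_{L^1}=\rho_d$, and the numbers $\beta_j=\int_{j-1}^j\ell'$, $j\in[d]$, majorize $(\mu_1,\dots,\mu_d)$. Thus $\mu_i=\sum_jp_{ij}\beta_j$ for a doubly stochastic matrix $(p_{ij})$.

For $i\in[d]$, split $[0,1]$ into intervals of lengths $p_{i1},\dots,p_{id}$. On the $j$th interval, let $f_i$ be the restriction of $\ell'$ to $(j-1,j]$ with its argument rescaled affinely. Then $\int_0^1f_i=\mu_i$. Since the columns of $(p_{ij})$ sum to one, the decreasing rearrangement of $(i,t)\mapsto f_i(t)$ is $\ell'$.

Let $g_i$ be a Fejér mean of the cosine series of $f_i$. It is a nonnegative cosine polynomial with integral $\mu_i$, and it can be chosen arbitrarily close to $f_i$ in $L^1$. For $i>d$, put $g_i\equiv\mu_i$. By the Fejér-Riesz theorem, there are independent real Gaussian moving averages $(Z_{k,i})_k$ of uniformly bounded order with autocovariances $\int_0^1g_i(t)\cos(\pi ht)\,dt$. The process $X_k=\sum_iZ_{k,i}c_i$ is $L^2$-$m$-approximable and has covariance operator $\mathscr C$.

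Its stacked covariance operator is a direct sum of scalar Toeplitz matrices. Szegő's limit theorem (Grenander and Szegő, 1958) gives
$$\frac1m\#\{j:\lambda_j(m)>t\}\longrightarrow\sum_i\big|\{g_i>t\}\big|$$
for all but countably many $t>0$, where only finitely many $i$ contribute. The limit in (a) is therefore the decreasing rearrangement of $(i,t)\mapsto g_i(t)$. Rearrangement is a contraction in $L^1$, so this limit lies within
$$2\rho_d+\sum_{i\le d}\|f_i-g_i\|_{L^1}$$
of $\ell$. This can be made arbitrarily small by the choice of $d$ and of the $g_i$. ∎
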